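\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{cond}{Condition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\dis}{dist}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\bj}{\mathbf j}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}

\title{A Polylogarithmic Window Threshold for the Average Mean Mark\\ of Non-Ergodic Marked Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The second-order mean mark of a non-ergodic marked point process at a fixed distance can be pooled over all pairs of points or, following Malinowski, Schlather and Zhang, averaged with equal weights over the ergodicity classes. We determine the statistical cost of the second definition when $n$ independent realizations are observed in a cube of volume $V$. Our model consists of all mixtures of processes with a finite range of dependence, bounded marks and point counts, and $\beta$-H\"older product densities, the unmarked one being bounded below at the given distance. The bounds are uniform and not too tight. The pooled mean has minimax rate $n^{-1/2}+(nV)^{-\beta/(2\beta+1)}$. For the equally weighted mean, the second term is multiplied by $\exp\{\Theta((\log n)^{1+\beta}/V^{\beta})\}$ when $V$ exceeds a large multiple of $\log n$, and the risk is $e^{-\Theta(V)}$ for smaller windows. Hence the pooled rate is attainable if and only if $V$ is at least of order $(\log n)^{1+1/\beta}$. On the line, estimators that use only the pair sums over one non-random interval of distances need $V\ge n^{1/(2\beta)-o(1)}$ to attain it.
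\end{abstract}

\section{Introduction}

Interaction in a marked point process (MPP) is commonly described by the mean of a function $f$ of the marks of two points, given that the points lie at distance $r$ (e.g., \cite{Schlather,Stoyan}). When several patterns are available, one has to decide how they should be combined \cite{Baddeley}. If the patterns come from different ergodicity classes, this decision changes the quantity that is estimated.

Consider, as an example, $n$ forests with one sample plot of area $V$ in each, and ask for the mean height of a tree that has a neighbor at distance $r$. In a forest with law $Q$, this mean is a ratio $\rho_{f,Q}(r)/\rho_{1,Q}(r)$ of product densities. If $Q$ has distribution $\lambda$, there are two natural summaries,
\begin{equation}\label{eq:two}
\mu_\lambda=\frac{\int\rho_{f,Q}(r)\,\lambda(dQ)}{\int\rho_{1,Q}(r)\,\lambda(dQ)}
\qquad\text{and}\qquad
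\tilde\mu_\lambda=\int\frac{\rho_{f,Q}(r)}{\rho_{1,Q}(r)}\,\lambda(dQ).
\end{equation}
The first is the classical mean mark, which favors forests with many such pairs. The second is the \emph{average second-order mean mark} introduced by Malinowski, Schlather and Zhang \cite{MSZ}, which gives each forest the same weight. These authors study consistent estimation over an interval of distances and argue that both $n$ and the window have to grow. For a fixed distance, they suggest a small interval or a kernel around $r$. They give no rates of convergence for $\tilde\mu_\lambda$.

In this paper we ask how large the window has to be. For product densities of smoothness $\beta$, the classical mean mark can be estimated at the rate
\begin{equation}\label{eq:R0}
R_0(n,V)=n^{-1/2}+(nV)^{-\beta/(2\beta+1)},
\end{equation}
even if the window stays bounded. The optimal bandwidth is then often so small that a typical realization contains no pair of points within it. This does no harm to a ratio of averages, but it seems to rule out an average of ratios. Under the finite-range and boundedness assumptions of Condition~\ref{cond:model}, we find the following.

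\begin{itemize}
\item \emph{Windows of volume at least $(\log n)^{1+1/\beta}$:} The average mean mark can nevertheless be estimated at the rate $R_0$.
\item \emph{Windows of volume between a large multiple of $\log n$ and $(\log n)^{1+1/\beta}$:} Every estimator loses a factor $\exp\{c(\log n)^{1+\beta}/V^\beta\}$ in the worst case. An explicit estimator loses no more than this, up to the value of the constant.
\item \emph{Smaller windows:} The risk is $e^{-\Theta(V)}$, and further realizations do not help.
\end{itemize}
The main result is the lower bound in the second regime. It uses processes whose product densities oscillate on about $\log n$ dyadic scales below $h_0\asymp(\log n)/V$, with all scales tied to one random phase. In the data the phase is almost invisible. The division in \eqref{eq:two}, however, lets the scales interact, and each of them multiplies the error by $1+ch_0^\beta$.

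The closest results known to us concern two simpler situations. For the mean of discretely observed random curves, Cai and Yuan \cite{CaiYuan} obtained the rate \eqref{eq:R0} in integrated loss, with $V$ random observation points per curve; see \cite{Kassi} for recent work. That parameter is linear in the curve, and there is no threshold of the above kind. For populations with a finite-dimensional latent parameter, exponentially small identified sets, bias corrections of high order and a transition at $\log n$ observations per unit appear in \cite{Chern}, \cite{Beyhum} and \cite{Vinayak}, respectively. Our third regime is the point process counterpart of these phenomena. We are not aware of an earlier occurrence of the second regime or of the threshold $(\log n)^{1+1/\beta}$.

Several of our tools are well known. Lower bounds from priors with matching moments are used in \cite{CaiLow,Lepski,WuYang}. Estimating a reciprocal by a series of products of independent averages is standard in simulation \cite{Blanchet,Chopin}. The truncation of products of scales is Smolyak's \cite{Smolyak}, and a similar truncation occurs in the higher-order estimators of \cite{Robins}. Our contribution is the construction with a common phase, together with an analysis of all orders of the series that is precise enough to match it.

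Section~\ref{sec:model} defines the model, and Section~\ref{sec:rates} states the results. The lower bounds are derived in Section~\ref{sec:lower} and the estimator in Section~\ref{sec:upper}. Section~\ref{sec:disc} discusses the limits of the results. The appendices contain three auxiliary lemmas and the remaining proofs.

\section{Mean marks at a fixed distance}\label{sec:model}

We use the framework of \cite{MSZ} and refer to \cite{DVJ} for general point process theory. Let $\Phi=\{(t_i,y_i,z_i)\}$ be a stationary simple MPP on $\R^d$ with marks $y_i\in[0,1]$ and intrinsic weights $z_i\in[0,1]$. We fix a measurable function $f:[0,1]^2\to[0,1]$. For the lower bounds we assume that for $w\in\{0,1\}$ there are marks $y_{(w)},y'_{(w)}$ with
\[
f(y_{(w)},y'_{(w)})=f(y'_{(w)},y_{(w)})=w .
\]
This covers $y_1$, $y_1^2$, $y_1y_2$ and $(y_1-y_2)^2$. Put $\dis(x)=x$ if $d=1$ and $\dis(x)=\|x\|$ if $d>1$. For $F\in\{1,f\}$ and $\Phi$ with law $Q$, the \emph{product density} $\rho_{F,Q}$ is the Lebesgue density of
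\[
I\mapsto\Eb_Q\sum^{\neq}_{(t_1,y_1,z_1),(t_2,y_2,z_2)\in\Phi}z_1F(y_1,y_2)\,\1\{t_1\in[0,1]^d,\ \dis(t_2-t_1)\in I\}.
\]
We choose the unit of length such that the distance of interest is $r=2$, and write
\[
a_Q(u)=\rho_{1,Q}(r+u),\qquad b_Q(u)=\rho_{f,Q}(r+u),\qquad u\in[-1,1].
\]

For $\beta>0$ let $\ell=\lceil\beta\rceil-1$ and $\gamma=2\beta+1$. The H\"older ball $\cH(\beta,M)$ consists of the $\ell$ times differentiable functions $g$ on $[-1,1]$ with $|g^{(p)}|\le M$ for $0\le p\le\ell$ and $|g^{(\ell)}(u)-g^{(\ell)}(v)|\le M|u-v|^{\beta-\ell}$.

\begin{cond}[Regular ergodicity classes]\label{cond:model}
For $M\ge1$, let $\cE=\cE(\beta,M)$ be the set of laws $Q$ of stationary MPPs with the following properties.
\begin{enumerate}
\item[(a)] The restrictions of $\Phi$ to two Borel sets at distance greater than $M$ are independent.
\item[(b)] Each unit cube contains at most $M$ points almost surely.
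\item[(c)] The densities $a_Q$ and $b_Q$ exist and belong to $\cH(\beta,M)$, and $a_Q(0)\ge1/M$.
\end{enumerate}
\end{cond}

Within the range $M$, marks and locations may depend on each other in any way. By (a), each $Q\in\cE$ is ergodic. Hence any probability measure $\lambda$ on $\cE$ is the ergodic decomposition of the mixture $\int Q\,\lambda(dQ)$, and \eqref{eq:two} defines its classical and its average mean mark. We write $\mu_Q=b_Q(0)/a_Q(0)\in[0,1]$, so that $\tilde\mu_\lambda=\int\mu_Q\,\lambda(dQ)$.

\begin{defn}
Let $n$ independent realizations of $\int Q\,\lambda(dQ)$ be observed in $[0,T]^d$, and let $V=T^d$. The \emph{minimax risks} are
\[
R(n,V)=\inf_{\hat\mu}\sup_\lambda\Eb|\hat\mu-\mu_\lambda|,\qquad
\tilde R(n,V)=\inf_{\hat\mu}\sup_\lambda\Eb|\hat\mu-\tilde\mu_\lambda|,
\]
where $\hat\mu$ ranges over all estimators and $\lambda$ over all probability measures on $\cE$.
\end{defn}

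Both risks are non-increasing in $n$ and $V$. From now on we assume $n\ge2$, $V\ge1$ and $M\ge M_0(d)$, where $M_0(d)$ is so large that $\cE$ contains the processes of Example~\ref{ex:pairs} below. The letters $c$ and $C$ denote positive constants that depend only on $d$, $\beta$ and $M$ and may change from line to line. Constants with a subscript are fixed once they have been introduced.

\section{Minimax rates for the two mean marks}\label{sec:rates}

\subsection{The classical mean mark}

The following benchmark is obtained by routine arguments, which we give in Appendix~\ref{app:rest}.

\begin{prop}\label{prop:classical}
We have $R(n,V)\ge cR_0(n,V)$ and $\tilde R(n,V)\ge cR_0(n,V)$. If $V\ge(M+8)^d$, then $R(n,V)\le CR_0(n,V)$.
\end{prop}

\subsection{The average mean mark}

\begin{thm}\label{thm:main}
Under Condition~\ref{cond:model} with $M\ge M_0(d)$, there is a constant $A=A(d,\beta,M)$ such that the following holds.
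\begin{enumerate}
\item[(i)] If $V\ge A\log n$, then
\begin{align*}
\tilde R(n,V)&\ge c\Bigl[n^{-1/2}+(nV)^{-\beta/(2\beta+1)}\exp\Bigl\{c\,\frac{(\log n)^{1+\beta}}{V^\beta}\Bigr\}\Bigr],\\
\tilde R(n,V)&\le C\Bigl[n^{-1/2}+(nV)^{-\beta/(2\beta+1)}\exp\Bigl\{C\,\frac{(\log n)^{1+\beta}}{V^\beta}\Bigr\}\Bigr].
\end{align*}
\item[(ii)] If $V\le A\log n$, then $ce^{-CV}\le\tilde R(n,V)\le Ce^{-cV}$.
\end{enumerate}
Moreover, for every $V$ there are two mixtures that have the same law in $[0,T]^d$ and whose average mean marks differ by at least $ce^{-CV}$.
\end{thm}

The lower bounds are proved in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}.

\begin{cor}\label{cor:threshold}
Let $V=V_n\ge1$ and $n\to\infty$. In the setting of Theorem~\ref{thm:main},
\begin{enumerate}
\item[(i)] $\tilde R(n,V_n)=O(R_0(n,V_n))$ if and only if $\liminf V_n/(\log n)^{1+1/\beta}>0$;
\item[(ii)] $\tilde R(n,V_n)=n^{o(1)}R_0(n,V_n)$ if and only if $V_n/\log n\to\infty$.
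\end{enumerate}
\end{cor}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main}(i) and Proposition~\ref{prop:classical}. For necessity, we pass to a subsequence along which $V_n\le(\log n)^{1+1/\beta}$, so that $R_0\le2(nV_n)^{-\beta/\gamma}$ eventually. If $V_n\ge A\log n$, the theorem gives $\tilde R/R_0\ge c\exp\{c(\log n)^{1+\beta}/V_n^\beta\}$. If $V_n<A\log n$, then $\tilde R(n,V_n)\ge\tilde R(n,A\log n)$, and hence $\tilde R/R_0\ge c(\log n)^{-\beta/\gamma}n^{c}$. Both assertions follow.
\end{proof}

\begin{rem}
In \cite[Sect.~4.2]{MSZ}, the need for a growing window is explained by classes whose intensities tend to zero. The last assertion of Theorem~\ref{thm:main} shows that the need persists without such classes. In our construction all classes even have the same intensity.
\end{rem}

\subsection{Estimators based on one interval}

Let $d=1$ and $I=[r-\delta,r+\delta]$. The interval estimators of \cite[Sect.~4]{MSZ} are built from the sums
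\[
\hat\alpha_F(I,\Phi,T)=\sum^{\neq}z_1F(y_1,y_2)\,\1\{t_1\in[0,T],\ t_2-t_1\in I\},\qquad F\in\{1,f\}.
\]
The next theorem applies to the plain average of the ratios $\hat\alpha_f/\hat\alpha_1$, with any convention for $0/0$. It also applies to every reweighting or bias correction that is computed from these sums.

\begin{thm}\label{thm:interval}
Let $d=1$, and let $\delta\in(0,1]$ be non-random. In the setting of Theorem~\ref{thm:main}, every function $\hat\mu$ of $(\hat\alpha_1(I,\Phi_i,T),\hat\alpha_f(I,\Phi_i,T))_{i\le n}$ satisfies
\[
\sup_\lambda\Eb|\hat\mu-\tilde\mu_\lambda|\ge c\,V^{-\beta}\exp\{-C\sqrt{\log n}\}.
\]
\end{thm}

The proof is in Appendix~\ref{app:rest}. A comparison with \eqref{eq:R0} shows that such estimators can attain $R_0$ only if $V\ge n^{1/(2\beta)-o(1)}$. At $V=(\log n)^{1+1/\beta}$, where $R_0$ is attainable, their risk decays more slowly than any power of $n$.

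\section{Least favorable mixtures}\label{sec:lower}

\subsection{Processes of isolated pairs}

Let $\cG$ be the set of $g\in\cH(\beta,1)$ with $\int_{-1}^1g=0$.

\begin{ex}\label{ex:pairs}
Let $\Xi$ be the Mat\'ern hard-core process obtained from a unit-rate Poisson process by deleting every point that has another point within distance $7$. Fix $g\in\cG$. Give the points $s\in\Xi$, which we call \emph{anchors}, independent labels $(u,w)\in[-1,1]\times\{0,1\}$ with density
\[
1-g(u)\1\{w=0\}
\]
with respect to the uniform distribution. Replace $s$ by the two points $s$ and $s+(r+u)\mathbf e_1$, where $\mathbf e_1$ is the first unit vector, and give them the marks $y_{(w)}$ and $y'_{(w)}$ and the weight $z=1$. We denote the law of the resulting MPP by $Q_g$.

The two points of a pair are between $1$ and $3$ apart, and points of different pairs are more than $4$ apart. The restriction of the process to a set is determined by the labeled Poisson points within distance $10$ of that set. Finally, with a constant $\kappa>0$ that depends only on $d$,
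\[
a_{Q_g}(u)=\kappa\,(2-g(u)),\qquad b_{Q_g}(u)=\kappa .
\]
Hence there is an $M_0(d)$ such that $Q_g\in\cE$ for all $g\in\cG$ and $M\ge M_0(d)$, and
\begin{equation}\label{eq:mug}
\mu_{Q_g}=\frac1{2-g(0)}=\frac12\sum_{k\ge0}\Bigl(\frac{g(0)}2\Bigr)^k .
\end{equation}
\end{ex}

Only anchors in $[-3,T]\times[0,T]^{d-1}$ contribute to the window. By the hard-core property, their number is at most a non-random integer $N$ with $V\le N\le CV$. An observed realization is therefore a function of $\Xi$, whose law does not depend on $g$, and of $N$ independent labels.

We use Le Cam's method in the following form \cite[Chap.~2]{Tsybakov}. If the laws of the data under two mixtures have $\chi^2$-divergence at most $1$, then their total variation distance is at most $1/2$. Every estimator then has, under one of the two mixtures, a risk of at least one quarter of the difference between the two parameter values. Recall that $1+\chi^2$ is multiplicative over independent observations.

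For an integer $J\ge1$, let $\nu_J(d\omega)=\cos(J\omega)\,d\omega/(2\pi)$ on $[0,2\pi]$.

\begin{lem}\label{lem:reduction}
Let $(g_\omega)_{\omega\in[0,2\pi]}$ be a continuous family in $\cG$, and put
\[
\Delta=\int\frac{\nu_J(d\omega)}{2-g_\omega(0)},\qquad
\Gamma=\sum_{k=1}^N\frac{N^k}{k!}\Bigl\|\int g_\omega^{\otimes k}\,\nu_J(d\omega)\Bigr\|^2_{L^2([-1,1]^k)} .
\]
Then $\tilde R(n,V)\ge\frac18|\Delta|\min\{1,(n\Gamma)^{-1/2}\}$. If $\Gamma=0$, there are two mixtures with the same law in the window whose average mean marks differ by $|\Delta|$.
\end{lem}

\begin{proof}
Let $t=\min\{1,(4n\Gamma)^{-1/2}\}$, and define mixtures $\lambda_\pm$ as follows. With probability $1/2$ the class is $Q_0$. Otherwise it is $Q_{g_\omega}$, where $\omega$ has density $(1\pm t\cos J\omega)/(2\pi)$. Then $\tilde\mu_{\lambda_+}-\tilde\mu_{\lambda_-}=t\Delta$.

Let $p_\pm$ be the joint densities of the $N$ labels of one realization with respect to the uniform distribution. We have $p_\pm\ge1/2$ and, since $\nu_J$ has total mass zero,
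\[
p_+-p_-=t\sum_{\emptyset\ne S\subset\{1,\dots,N\}}(-1)^{|S|}\int\prod_{i\in S}g_\omega(u_i)\1\{w_i=0\}\,\nu_J(d\omega).
\]
The term with index $S$ is centered in each label $i\in S$, so the terms are orthogonal. There are at most $N^k/k!$ sets of size $k$. Hence $\chi^2(p_+,p_-)\le2t^2\Gamma\le1/(2n)$. For $n$ realizations the divergence is at most $e^{1/2}-1<1$, and Le Cam's method gives the bound. If $\Gamma=0$, then $t=1$ and $p_+=p_-$.
\end{proof}

\subsection{One phase for all scales}

Fix a smooth function $\psi$ with support in $(-1,1)$ such that $\psi=1$ on $[-\frac12,\frac12]$ and $\int\psi=0$. For $h_0\in(0,1]$ put
\[
h_j=2^{-j}h_0,\qquad G_j(u)=h_j^\beta\,\psi(u/h_j),\qquad j\ge0 .
\]
By Lemma~\ref{lem:holder} in Appendix~\ref{app:aux}, there is a $c_\psi\in(0,1]$ such that every finite sum $c_\psi\sum s_jG_j$ with $|s_j|\le1$ belongs to $\cG$.

For $\bj=(j_1,\dots,j_k)$ we write $|\bj|=\sum j_i$. Let $s_1,\dots,s_k$ be independent uniform random signs. Expressing the cosines through exponentials, we find for positive integers $j_i$ that
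\begin{equation}\label{eq:cos}
m_\bj:=\int\prod_{i=1}^k\cos(j_i\omega)\,\nu_J(d\omega)=\Pb\Bigl(\sum_is_ij_i=J\Bigr).
\end{equation}
Thus $0\le m_\bj\le1$. Moreover, $m_\bj=0$ if $|\bj|<J$, and $m_\bj=2^{-k}$ if $|\bj|=J$.

\begin{prop}\label{prop:lower}
There is a $c_1>0$ such that, for all integers $J\ge1$ and all $0<h_0\le\min\{1,c_1J/N\}$,
\[
\tilde R(n,V)\ge c\,\exp\{c\,h_0^\beta J\}\,\min\{h_J^\beta,\ (nVh_J)^{-1/2}\}.
\]
\end{prop}

\begin{proof}
We apply Lemma~\ref{lem:reduction} to
\[
g_\omega=c_\psi\sum_{j=1}^J\cos(j\omega)\,G_j ,
\]
and put $\vartheta=c_\psi h_0^\beta/4\le1/4$. Recall that there are $\binom{l-1}{k-1}$ tuples of $k$ positive integers with sum $l$.

We first bound $\Delta$. Since $g_\omega(0)=4\vartheta\sum_j2^{-\beta j}\cos(j\omega)$, equations \eqref{eq:mug} and \eqref{eq:cos} give
\[
\Delta=\frac12\sum_{k\ge1}(2\vartheta)^k\sum_{\bj\in\{1,\dots,J\}^k}2^{-\beta|\bj|}m_\bj .
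\]
All terms are non-negative. Keeping those with $|\bj|=J$, we obtain
\begin{equation}\label{eq:Delta}
\Delta\ge\frac{2^{-\beta J}}2\sum_{k=1}^J\binom{J-1}{k-1}\vartheta^k
=\frac{2^{-\beta J}}2\,\vartheta(1+\vartheta)^{J-1}\ge c\,h_J^\beta\,e^{\vartheta J/2}.
\end{equation}

We now bound $\Gamma$. By Lemma~\ref{lem:orth}, $\|\sum_jq_jG_j\|_2^2\le C_1h_0^\gamma\sum_jq_j^22^{-\gamma j}$ for all real $q_j$. Lemma~\ref{lem:tensor} and \eqref{eq:cos} therefore yield
\[
\Bigl\|\int g_\omega^{\otimes k}\,\nu_J(d\omega)\Bigr\|^2
\le(C_1h_0^\gamma)^k\sum_\bj m_\bj^2\,2^{-\gamma|\bj|}
\le(C_1h_0^\gamma)^k\sum_{l\ge J}\binom{l-1}{k-1}2^{-\gamma l}.
\]
With $x=C_1Nh_0^\gamma$ it follows that
\[
\Gamma\le x\sum_{l\ge J}2^{-\gamma l}\sum_{i\ge0}\frac{(xl)^i}{(i!)^2}
\le x\sum_{l\ge J}2^{-\gamma l}e^{2\sqrt{xl}} .
\]
Let $c_1=c_\psi^2/(256\,C_1)$. The assumption on $h_0$ then gives $16x\le\vartheta^2J$, and so
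\[
2\sqrt{xl}\le\frac{\vartheta l}4+\frac{4x}\vartheta\le\frac{\vartheta(l+J)}4 .
\]
As $2^{-\gamma}e^{\vartheta/4}\le e^{1/16}/2<1$, summing the geometric series shows that
\begin{equation}\label{eq:Gamma}
\Gamma\le C\,V h_J^\gamma\,e^{\vartheta J/2}.
\end{equation}
By \eqref{eq:Delta}, \eqref{eq:Gamma} and Lemma~\ref{lem:reduction},
\[
\tilde R(n,V)\ge c\,h_J^\beta e^{\vartheta J/2}\min\{1,\ (nVh_J^\gamma)^{-1/2}e^{-\vartheta J/4}\},
\]
which implies the assertion.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
We prove the bound in (i) for all $V\ge\log n$. Let $n_0$ be a large constant. If $n<n_0$ or $V>n^{1/(4\beta)}$, then $(\log n)^{1+\beta}/V^\beta$ is bounded, and Proposition~\ref{prop:classical} suffices.

Otherwise, put $h=(nV)^{-1/\gamma}$ and $h_0=c_2(\log n)/V$ with a small constant $c_2\le1$. If $n_0$ is large enough in terms of $c_2$, then
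\[
h_0/h=c_2(\log n)\,n^{1/\gamma}V^{-2\beta/\gamma}\ge2n^{1/(2\gamma)} .
\]
Thus $J=\lfloor\log_2(h_0/h)\rfloor$ satisfies $J\ge\max\{1,(\log n)/(2\gamma)\}$ and $h\le h_J\le2h$. Since $Nh_0\le Cc_2\log n$, we can choose $c_2$ such that $Nh_0\le c_1J$. As $(nVh)^{-1/2}=h^\beta$, Proposition~\ref{prop:lower} gives
\[
\tilde R(n,V)\ge c\,h^\beta\exp\{c(\log n)^{1+\beta}/V^\beta\}.
\]
The term $n^{-1/2}$ is again supplied by Proposition~\ref{prop:classical}.

For (ii) and the last assertion, take $g_\omega=c_\psi\cos(\omega)\,\psi$. By \eqref{eq:mug} and \eqref{eq:cos}, for every $J\ge1$,
\begin{equation}\label{eq:single}
\Delta\ge\tfrac12(c_\psi/4)^J,\qquad\int\cos^k(\omega)\,\nu_J(d\omega)=0\quad(k<J).
\end{equation}
The choice $J=N+1$ gives $\Gamma=0$ and $\Delta\ge ce^{-CV}$, and Lemma~\ref{lem:reduction} applies.
\end{proof}

\section{An estimator that combines many bandwidths}\label{sec:upper}

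The estimator expands $1/a_Q(0)$ in a geometric series, splits each factor into dyadic scales, and estimates the resulting products from distant parts of the window.

Let $T\ge M+8$. The window contains $m=\lfloor T/(M+8)\rfloor^d\ge cV$ cubes of side $7$ at mutual distance greater than $M$. Let $B_1,\dots,B_m$ be the unit cubes with the same centers. For a bounded function $\varphi$ that vanishes outside $[-1,1]$, and for $F\in\{1,f\}$, put
\[
S_i^F(\varphi)=\sum^{\neq}z_1F(y_1,y_2)\,\1\{t_1\in B_i\}\,\varphi(\dis(t_2-t_1)-r).
\]
Under each $Q\in\cE$, these statistics are independent and identically distributed over $i$. Their means are $\int\varphi a_Q$ for $F=1$ and $\int\varphi b_Q$ for $F=f$. Each sum has at most $7^dM^2$ non-zero terms, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cell}
\Eb_Q\bigl[S_i^F(\varphi)^2\bigr]\le7^dM^2\int\varphi^2a_Q\le C\int\varphi^2 .
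\end{equation}

Fix a bounded kernel $K$ on $[-1,1]$ with $\int K=1$ and $\int u^pK(u)\,du=0$ for $1\le p\le\ell$, and let $K_h=h^{-1}K(\cdot/h)$. By Taylor's formula,
\begin{equation}\label{eq:taylor}
\Bigl|\int K_hg-g(0)\Bigr|\le Ch^\beta,\qquad g\in\cH(\beta,M),\ 0<h\le1 .
\end{equation}
With $h_j=2^{-j}h_0$ as before, let $D_0=K_{h_0}$ and $D_j=K_{h_j}-K_{h_{j-1}}$ for $j\ge1$.

\begin{defn}
Let $J\ge0$ and $0\le L<m$ be integers. For each $k\le L$, choose disjoint sets $I_{k,0},\dots,I_{k,k}\subset\{1,\dots,m\}$ of size $m_k=\lfloor m/(k+1)\rfloor$, and put
\[
\hat\eta^{\,k}_j=\frac1{Mm_k}\sum_{i\in I_{k,0}}S_i^f(D_j),\qquad
\hat\xi^{\,k,p}_j=\1\{j=0\}-\frac1{Mm_k}\sum_{i\in I_{k,p}}S_i^1(D_j),\quad1\le p\le k .
\]
Define
\[
Z_k=\sum_{\substack{j_0,\dots,j_k\ge0\\ j_0+\dots+j_k\le J}}\hat\eta^{\,k}_{j_0}\,\hat\xi^{\,k,1}_{j_1}\cdots\hat\xi^{\,k,k}_{j_k},
\qquad Z=\sum_{k=0}^LZ_k .
\]
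The \emph{multi-bandwidth estimator} of $\tilde\mu_\lambda$ is $\hat\mu=n^{-1}\sum_{i=1}^nZ(\Phi_i)$.
\end{defn}

Note that $Z_k$ is the sum of the first $J+1$ coefficients of a product of $k+1$ polynomials, so the tuples need not be enumerated. Put $\varepsilon=1/(4M^2)$.

\begin{prop}\label{prop:upper}
There are $h_*\in(0,1]$ and $C_2\ge1$ such that, if $h_0\le h_*$ and $mh_0\ge C_2(J+L+1)$, then for all $Q\in\cE$
\[
|\Eb_QZ-\mu_Q|\le C\bigl(h_J^\beta\exp\{Ch_0^\beta J\}+e^{-\varepsilon L}\bigr),\qquad
\Eb_QZ^2\le C\Bigl(1+\frac1{mh_J}\Bigr).
\]
\end{prop}

The proof is in Appendix~\ref{app:upper}. The bound on the second moment is that of a single kernel estimator with bandwidth $h_J$. It contains no logarithmic factor, which is what allows us to locate the threshold exactly.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
For (i), let $h=(nV)^{-1/\gamma}$, $h_0=A_1(\log n)/V$ with $A_1\ge2$, and $L=\lceil\varepsilon^{-1}\log n\rceil$. Let $J\ge0$ be the smallest integer with $h_J\le h$. We take $A=\max\{A_1/h_*,\,(M+8)^d/\log2\}$, so that $h_0\le h_*$ and $T\ge M+8$. Since $h_0\le1$,
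\[
h_0/h\le(nVh_0)^{1/\gamma}\le A_1n^2 ,
\]
and hence $J\le1+\log_2(A_1n^2)$. On the other hand, $mh_0\ge cA_1\log n$. So we can fix $A_1$ such that $mh_0\ge C_2(J+L+1)$ for all $n\ge2$.

The variables $Z(\Phi_i)$ are independent and identically distributed. By Proposition~\ref{prop:upper}, the root mean squared error of $\hat\mu$ is at most
\[
C\bigl(n^{-1/2}+(nVh_J)^{-1/2}+h^\beta\exp\{Ch_0^\beta J\}\bigr).
\]
If $J=0$, then $Vh_J\ge1$, and otherwise $h_J>h/2$. In both cases $(nVh_J)^{-1/2}\le C(n^{-1/2}+h^\beta)$. Finally, $h_0^\beta J\le C(\log n)^{1+\beta}/V^\beta$, which proves (i).

For (ii), choose $A'\ge A$ such that the constant $C$ in the exponent of (i) satisfies $C(A')^{-\beta}\le\beta/(2\gamma)$. We use only $n'=\lfloor e^{V/A'}\rfloor\le n$ realizations. If $n'\ge2$, then (i) bounds the risk by $C(n')^{-\beta/(2\gamma)}\le Ce^{-cV}$. If $n'<2$, then $V$ is bounded and $\tilde R\le1$ suffices.
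\end{proof}

\section{Discussion}\label{sec:disc}

The choice between the two mean marks in \eqref{eq:two} is a matter of interpretation. Corollary~\ref{cor:threshold} says when it also affects the attainable rate. In our model, equal weighting of the classes costs at most a constant factor as soon as $V$ is of order $(\log n)^{1+1/\beta}$, and no procedure achieves this with windows of smaller order. Theorem~\ref{thm:interval} shows that, on the line, this gain cannot be obtained by reweighting the sums over one interval.

Some limitations remain. The constants in the exponents of Theorem~\ref{thm:main} do not match. Below the threshold, we have therefore determined the order of the logarithm of the loss, but not the risk up to a constant factor. The estimator uses $\beta$ and $M$, and we have not optimized its constants, which are large. Theorem~\ref{thm:interval} does not cover smooth kernels or weights that depend on the whole point pattern, although these remain subject to Theorem~\ref{thm:main}. Finally, our lower bounds carry over to every larger model, for instance one with mixing classes, whereas the upper bounds use the finite range of dependence.

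\appendix

\section{Auxiliary results}\label{app:aux}

\begin{lem}\label{lem:orth}
Let $h_j=2^{-j}h_0$ and $|\varphi_j(u)|\le h_j^{-1/2}\1\{|u|\le2h_j\}$. Then $\int(\sum_jq_j\varphi_j)^2\le24\sum_jq_j^2$ for all finite real sequences $(q_j)$.
\end{lem}

\begin{proof}
We have $\int|\varphi_i\varphi_j|\le4\cdot2^{-|i-j|/2}$. The absolute row sums of the Gram matrix are therefore at most $24$.
\end{proof}

\begin{lem}\label{lem:tensor}
For $p$ in a finite index set, let $(X_j^{(p)})_j$ be a finite family in a real $L^2$-space such that $\|\sum_jq_jX_j^{(p)}\|^2\le\sum_jq_j^2v_j^{(p)}$ for all $(q_j)$. Then, in $L^2$ of the product measure and for all real $(q_\bj)$,
\[
\Bigl\|\sum_\bj q_\bj\bigotimes_pX^{(p)}_{j_p}\Bigr\|^2\le\sum_\bj q_\bj^2\prod_pv^{(p)}_{j_p}.
\]
In particular, this applies to products of independent random variables.
\end{lem}

\begin{proof}
The Gram matrix of the products is the Kronecker product of the individual Gram matrices. Kronecker products preserve the order of positive semi-definite matrices.
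\end{proof}

\begin{lem}\label{lem:holder}
There is a $c_\psi\in(0,1]$, independent of $h_0\le1$, such that $c_\psi\sum_js_jG_j\in\cG$ for every finite sum over $j\ge0$ with $|s_j|\le1$.
\end{lem}

\begin{proof}
The sum $g=\sum s_jG_j$ is smooth, has integral zero and satisfies $|g|\le C$. For $p\ge1$, the derivative $G_j^{(p)}$ vanishes unless $h_j/2<|u|<h_j$, and these sets are disjoint. Hence $|g^{(p)}(u)|\le C|u|^{\beta-p}$ for $1\le p\le\ell+1$ and $u\ne0$. This bounds the derivatives up to order $\ell$. Since $0<\beta-\ell\le1$, integrating the bound for $p=\ell+1$ gives $|g^{(\ell)}(u)-g^{(\ell)}(v)|\le C|u-v|^{\beta-\ell}$.
\end{proof}

\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}

Fix $Q\in\cE$ and define
\[
\eta_j=M^{-1}\int D_jb_Q,\qquad\xi_j=\1\{j=0\}-M^{-1}\int D_ja_Q .
\]
These are the means of $\hat\eta_j^{\,k}$ and $\hat\xi_j^{\,k,p}$. By \eqref{eq:taylor}, we have $\sum\eta_j=b_Q(0)/M$ and $\sum\xi_j=1-a_Q(0)/M\in[0,1-4\varepsilon]$. Moreover, with $\zeta=C_3h_0^\beta$,
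\begin{equation}\label{eq:coef}
|\xi_0|\le1-4\varepsilon+\zeta,\qquad|\eta_0|\le1+\zeta,\qquad|\xi_j|,|\eta_j|\le\zeta2^{-\beta j}\quad(j\ge1).
\end{equation}
Put $\theta=\zeta/(3\varepsilon)$. We choose $h_*$ such that $\zeta\sum_{j\ge0}2^{-\beta j}\le\varepsilon$ and $1+\theta\le2^{\beta/2}$ whenever $h_0\le h_*$. Then
\begin{equation}\label{eq:l1}
\sum_j|\xi_j|\le1-3\varepsilon,\qquad\sum_j|\eta_j|\le2 .
\end{equation}

\paragraph{The bias.}
By \eqref{eq:l1}, the series
\[
\mu_Q=\frac{\sum\eta_j}{1-\sum\xi_j}=\sum_{k\ge0}\ \sum_{j_0,\dots,j_k\ge0}\eta_{j_0}\xi_{j_1}\cdots\xi_{j_k}
\]
converges absolutely. By independence, $\Eb_QZ$ is its part with $k\le L$ and $|\bj|\le J$. The terms with $k>L$ contribute at most $C(1-3\varepsilon)^L\le Ce^{-\varepsilon L}$.

Let $H_l$ be the sum of the absolute values of all terms with $|\bj|=l$, over all $k$, and put $x=v/(1-v)$. By \eqref{eq:coef}, the power series $\sum_l2^{\beta l}H_lv^l$ is dominated coefficientwise by
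\[
(2+\zeta x)\sum_{k\ge0}(1-3\varepsilon+\zeta x)^k=\frac{2+3\varepsilon}{3\varepsilon}\cdot\frac1{1-\theta x}-1 .
\]
Since
\[
\frac1{1-\theta x}=1+\sum_{l\ge1}\theta(1+\theta)^{l-1}v^l
\]
and $1+\theta\le2^{\beta/2}$, we obtain
\[
\sum_{l>J}H_l\le C\sum_{l>J}\theta(1+\theta)^{l-1}2^{-\beta l}\le C\theta\,2^{-\beta J}e^{\theta J}.
\]
As $\theta$ is a constant multiple of $h_0^\beta$, this proves the first assertion.

\paragraph{The second moment.}
Fix $k\le L$. We have $m_k\ge m/(2k+2)$ and $|D_j(u)|\le Ch_j^{-1}\1\{|u|\le2h_j\}$. By \eqref{eq:cell} and Lemma~\ref{lem:orth}, the variances of $\sum_jq_j\hat\eta_j^{\,k}$ and $\sum_jq_j\hat\xi_j^{\,k,p}$ are at most
\[
\sigma\sum_jq_j^22^j,\qquad\text{where }\sigma=\frac{C_4(k+1)}{mh_0}.
\]
By \eqref{eq:l1} and the Cauchy--Schwarz inequality, their squared means are at most $2\sum q_j^2|\eta_j|$ and $\sum q_j^2|\xi_j|$, respectively. Write $\tau_{0,j}=|\eta_j|$ and $\tau_{p,j}=|\xi_j|$ for $p\ge1$. Lemma~\ref{lem:tensor} gives
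\begin{align*}
\tfrac12\,\Eb_QZ_k^2&\le\sum_{|\bj|\le J}\prod_{p=0}^k(\tau_{p,j_p}+\sigma2^{j_p})\\
&\le\sum_\bj\prod_{p=0}^k\tau_{p,j_p}+\sum_{p=0}^k\sum_{|\bj|\le J}\sigma2^{j_p}\prod_{i\ne p}(\tau_{i,j_i}+\sigma2^{j_i}).
\end{align*}
The first sum is at most $2(1-3\varepsilon)^k$.

In the $p$th term of the second sum, we fix the indices $j_i$, $i\neq p$, denote their total by $l\le J$, and use $\sum_{j_p\le J-l}2^{j_p}\le2^{J+1-l}$. For any $s>0$ we have $\1\{l\le J\}\le e^{s(J-l)}$. The term is thus bounded by
\begin{equation}\label{eq:term}
\sigma2^{J+1}e^{sJ}\prod_{i\ne p}\sum_{j\ge0}e^{-sj}(2^{-j}\tau_{i,j}+\sigma)
\le\sigma2^{J+1}e^{sJ}\prod_{i\ne p}\Bigl(\sum_j\tau_{i,j}+\sigma\Bigl(1+\frac1s\Bigr)\Bigr).
\end{equation}
Take $s=\varepsilon(k+1)/(J+1)$. Then $e^{sJ}\le e^{\varepsilon(k+1)}$ and
\[
\sigma\Bigl(1+\frac1s\Bigr)=\frac{C_4}{mh_0}\Bigl(k+1+\frac{J+1}\varepsilon\Bigr)\le\varepsilon ,
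\]
provided that $C_2$ is large enough. In the product in \eqref{eq:term}, each factor with $i\ge1$ is then at most $1-2\varepsilon$, and the factor with $i=0$ is at most $3$. Hence \eqref{eq:term} is at most $C\sigma2^Je^{-\varepsilon k}$. Altogether,
\[
\Eb_QZ_k^2\le C(k+1)^2e^{-\varepsilon k}\Bigl(1+\frac1{mh_J}\Bigr).
\]
Minkowski's inequality, applied to the sum over $k$, completes the proof. \qed

\section{Proofs of Proposition \ref{prop:classical} and Theorem \ref{thm:interval}}\label{app:rest}

\begin{proof}[Proof of Proposition~\ref{prop:classical}]
Let $h=(nV)^{-1/\gamma}$. Let $\hat a$ and $\hat b$ be the averages of $S_i^1(K_h)$ and $S_i^f(K_h)$ over all $m$ cubes and all $n$ realizations. They estimate the denominator and the numerator of $\mu_\lambda$. By \eqref{eq:cell} and \eqref{eq:taylor}, their biases are at most $Ch^\beta$ and their variances at most $Cn^{-1}(1+(mh)^{-1})$. Since the denominator is at least $1/M$, the estimator $\hat b/\max\{\hat a,1/M\}$ has risk at most $CR_0$.

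For the lower bounds, we first compare the ergodic laws $Q_0$ and $Q_g$ with $g=c_3c_\psi h^\beta\psi(\cdot/h)$. The $\chi^2$-divergence for one label is $\frac14\int g^2\le Cc_3^2/(nV)$. For small $c_3$, the divergence for all $nN$ labels is at most $1$. Both mean marks differ by at least $g(0)/4\ge ch^\beta$.

Next, we mix $Q_0$ and $Q_{c_\psi\psi}$ with weights $(\frac12,\frac12)$ and with weights $(\frac12-t,\frac12+t)$, where $t=1/(4\sqrt n)$. Even if the classes of the $n$ realizations are revealed, the divergence is at most $(1+4t^2)^n-1<1$. Both mean marks differ by at least $c_\psi t/4$. Le Cam's method, applied to these two comparisons, gives the bounds $ch^\beta$ and $cn^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interval}]
In Example~\ref{ex:pairs} with $d=1$, the sum $\hat\alpha_1$ counts the anchors in $[0,T]$ whose labels satisfy $|u|\le\delta$, and $\hat\alpha_f$ counts those among them with $w=1$. The joint law of the two sums therefore depends on $g$ only through $\int_{-\delta}^\delta g$. Put $\delta_*=e^{-\sqrt{\log n}}/(4N)$.

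Suppose that $\delta\ge\delta_*$. For $g=c_\psi\delta^\beta\psi(\cdot/\delta)$, the sums have the same law under $Q_g$ and $Q_0$. Hence the risk is at least
\[
\tfrac12|\mu_{Q_g}-\mu_{Q_0}|\ge c\delta^\beta\ge cV^{-\beta}e^{-\beta\sqrt{\log n}} .
\]

Suppose now that $\delta<\delta_*$. We use the mixtures in the proof of Lemma~\ref{lem:reduction} with $g_\omega=c_\psi\cos(\omega)\psi$ and $J=\lceil\sqrt{\log n}\rceil$. Let $\bar\psi$ equal $1$ on $[-\delta,\delta]$ and $-\delta/(1-\delta)$ on the rest of $[-1,1]$. Then $|\bar\psi|\le1$, $\int\bar\psi=0$ and $\int\bar\psi^2\le4\delta$. Replacing $\psi$ by $\bar\psi$ does not change the law of the sums. The bound on the divergence in Lemma~\ref{lem:reduction} uses no smoothness, so for the present estimators we may compute $\Gamma$ with $\bar\psi$. By \eqref{eq:single},
\[
\Gamma\le\sum_{k\ge J}\frac{(4N\delta)^k}{k!}\le e\,(4N\delta)^J\le\frac en,
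\qquad\Delta\ge\tfrac12(c_\psi/4)^J .
\]
The risk is therefore at least $ce^{-C\sqrt{\log n}}$, which implies the assertion because $V\ge1$.
\end{proof}

\end{document}
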